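# A Dimension-Free Converse for Trajectory-based IQC Analysis of Linearized Systems with Norm-Bounded Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper quantifies the conservatism of integral quadratic constraint (IQC) bounds on the deviation from a nominal trajectory. The system is the linear time-varying approximation along the trajectory. The uncertainty consists of independent, norm-bounded full blocks. Each block is either causal dynamic or memoryless, and may vary with time. The IQC bound is optimized over time-varying multipliers. Let $\kappa$ be the slope of this bound against the uncertainty level on logarithmic axes. We prove that a finite, nonzero bound exceeds the true worst case by a factor of at most $K^\kappa$, where $K$ is an absolute constant. The uncertainty need not be small, and there is no further dependence on the horizon, the state dimension, or the number of blocks. The proof gives $K=10^{12}$, and an example shows that $K\ge 2$. Unless P = NP, no polynomial-time method guarantees the factor $(5/4)^\kappa$. Related converses follow for performance margins and induced gains.

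## I. Introduction

This paper studies the accuracy of robustness bounds for a system that follows a nominal trajectory. Seiler and Venkataraman [1] linearize the system along the trajectory and describe the uncertainty by integral quadratic constraints (IQCs) [2]. A convex optimization, evaluated with a Riccati differential equation (RDE), then bounds the worst-case $\mathcal L_2$ deviation of an output. Their algorithm certifies the distance to the optimum of this convex problem, but not the distance to the true worst case. A large bound therefore leaves open whether the design or the test is at fault.

There are two contributions. The first is a converse theorem for the linearized problem with independent, norm-bounded, possibly time-varying blocks. Let $W(\beta)$ be the true worst-case deviation at uncertainty level $\beta$. Let $U(\beta)$ be the IQC bound with time-varying multipliers, and let $\kappa$ be the left derivative of $\log U$ with respect to $\log\beta$. If $0<U(\beta)<\infty$ and $\kappa<\infty$, then Theorem 1 in Section III gives
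$$W(\beta)\le U(\beta)\le K^{\kappa}\,W(\beta) \tag{1}$$
with an absolute constant $K$. The slope is determined by the upper bound alone, e.g. $\kappa\le\log_2\big(U(2\beta)/U(\beta)\big)$. Thus the test can be very conservative only where its own output is very sensitive to $\beta$. Measured in the uncertainty level, the conservatism is at most polynomial in $\kappa$. The proof constructs a single causal perturbation that causes the required deviation (Section IV). The value $K=10^{12}$ is too large for numerical use. The content of (1) is that no feature of the system other than $\kappa$ enters.

The second contribution is that the form of this dependence is optimal (Section V). An uncertain random walk shows that both the exponential loss in deviation and the polynomial loss in level occur. Unless P = NP, every polynomial-time method also has a loss in deviation that is exponential in $\kappa$.

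Sufficient conditions for finite-horizon robustness are given in [3]–[5], and [4], [5] allow time-varying multipliers. Decreasing weights on hard IQCs are used in [6], [7]. The work in [7] recovers the exact reachable set for a time-invariant system with one IQC, under additional topological assumptions. The classical losslessness theorems [8], [9] need a time-invariant plant, an infinite horizon, and dynamic uncertainty. For constant matrices, the ratio between the structured singular value and its scaled upper bound is unbounded [10].

The closest quantitative results concern semidefinite relaxations. Nesterov's $\pi/2$ theorem [11] and the matrix cube theorem [12] give ratios independent of the number of uncertain parameters. There the uncertainty enters affinely, so there is no feedback through it. For general convex quadratic constraints the ratio is logarithmic in their number [13]. For several indefinite constraints, the ratio in [14] also depends on the solution of the relaxation. Here even one causal block imposes a continuum of constraints, and feedback makes them indefinite. We are not aware of an earlier dimension-free converse in this setting. One ingredient of our proof (Lemma 3) adapts the Gaussian truncation proof of Grothendieck's inequality, in Krivine's lattice form [15], [16]. It handles one pass through the uncertainty. The main new step combines many passes in one feedback loop.

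**Notation:** $|\cdot|$ is the Euclidean norm and $\|\cdot\|_2$ is the $\mathcal L_2[0,T]$ norm. The indicator of a set $X$ is $1_X$ and its complement is $X^c$. All sets and functions are measurable, and pointwise relations hold almost everywhere.

## II. Problem Formulation

### A. Uncertain Linearized System

Linearization along a trajectory, as in [1], gives the linear time-varying (LTV) system
$$\begin{aligned}\dot\delta_x&=A(t)\delta_x+B(t)w,\qquad \delta_x(0)=0,\\ v&=\bar v(t)+C_v(t)\delta_x+D_{vw}(t)w,\\ \delta_e&=C_e(t)\delta_x+D_{ew}(t)w.\end{aligned}\tag{2}$$
The data are piecewise continuous on $[0,T]$, and $\bar v$ is the nominal input to the uncertainty. We write (2) as $v=\bar v+Gw$ and $\delta_e=Hw$. Theorems 1 and 2 use only that $\bar v\in\mathcal L_2$ and that $G,H$ are bounded linear operators. Hence they also allow $T=\infty$.

The loop is closed by $w_i=\Delta_i(v_i)$ for $i=1,\dots,m$. The vectors $v_i$ and $w_i$ have arbitrary dimensions. Each block has one of two prescribed types:

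- A *dynamic* block is any causal operator with $\|\Delta_i(v_i)\|_2\le\beta\|v_i\|_2$ for all $v_i$.
- A *memoryless* block is any map $w_i(t)=\phi_i(t,v_i(t))$ with $|\phi_i(t,y)|\le\beta|y|$.

The set of such $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_m)$ is denoted $\mathbf\Delta_\beta$. The worst-case deviation $W(\beta)$ is the supremum of $\|\delta_e\|_2$ over all $\Delta\in\mathbf\Delta_\beta$ and all $\mathcal L_2$ solutions of the loop. For well-posed loops this is the quantity studied in [1].

### B. Admissible Signals

Let $\Omega:=\{1,\dots,m\}\times[0,T]$. A *signal* is an $\mathcal L_2$ function partitioned into $m$ blocks of any sizes. An *input* is a signal with the dimensions of $w$. The magnitude of a signal $y$ is the function $|y|(i,t):=|y_i(t)|$ on $\Omega$. It is itself a signal with scalar blocks. Scalar functions on $\Omega$ act on signals by multiplication.

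**Definition 1.** A signal $y$ is dominated by a signal $u$, written $y\sqsubseteq u$, if $|y_i|\le|u_i|$ for each memoryless block and $\int_0^t|y_i|^2\le\int_0^t|u_i|^2$ for each dynamic block and all $t$.

This relation is transitive and is implied by $|y|\le|u|$. Every $\Delta\in\mathbf\Delta_\beta$ satisfies $\Delta(v)\sqsubseteq\beta v$. For a dynamic block, this follows by applying the gain bound to a truncation of $v_i$. Conversely, Lemma 5 in the Appendix realizes any dominated pair by a linear uncertainty. Hence
$$W(\beta)=\sup\{\|Hw\|_2:\ w\sqsubseteq\beta(\bar v+Gw)\}.\tag{3}$$

## III. Bounds on the Worst-Case Norm

### A. Time-Varying Multipliers

Let $\Lambda$ be the cone of bounded functions $\lambda\ge0$ on $\Omega$ for which $\lambda(i,\cdot)$ is nonincreasing on each dynamic block. Let $\Lambda_+$ consist of the elements that are bounded away from zero. Define $\|y\|_\lambda^2:=\int_\Omega\lambda|y|^2$. The identity $\lambda=\int_0^\infty1_{\{\lambda>s\}}\,ds$ gives the IQC
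$$y\sqsubseteq u\quad\Longrightarrow\quad\|y\|_\lambda\le\|u\|_\lambda\quad\forall\lambda\in\Lambda.\tag{4}$$
The upper bound is defined by
$$J(\lambda,\beta):=\sup_w\Big[\|Hw\|_2^2+\beta^2\|\bar v+Gw\|_\lambda^2-\|w\|_\lambda^2\Big],\tag{5}$$
$$U(\beta):=\inf_{\lambda\in\Lambda_+}J(\lambda,\beta)^{1/2}.\tag{6}$$
Equations (3) and (4) imply $W(\beta)\le U(\beta)$. By scaling and continuity, $J(\lambda,\beta)\le\gamma^2$ is equivalent to
$$\|Hw\|_2^2+\beta^2\|d\bar v+Gw\|_\lambda^2\le\gamma^2|d|^2+\|w\|_\lambda^2\tag{7}$$
for all scalars $d$ and inputs $w$. Adding real and imaginary parts extends (7) to complex $(d,w)$.

For constant $\lambda$, (5) is the linear quadratic problem that [1] evaluates with an RDE. Suppose $T<\infty$ and $U$ is finite at some level above $\beta$. Then Lemma 6 in the Appendix shows that piecewise constant multipliers suffice in (6). Thus $U(\beta)$ is a limit of finite-dimensional convex problems of the type solved in [1].

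If $T<\infty$ and $D_{vw}=0$, then $U$ is finite at every level. Indeed, the gain of $G$ in the weight $e^{-at}$ tends to zero as $a\to\infty$. Hence $\lambda=ce^{-at}$ makes (5) finite for large $a$ and $c$.

No converse is possible with constant multipliers alone. For example, take $m=1$, $T=2$, $G=0$, $\bar v=1_{[1,2]}$, and $Hw=1_{[0,1]}w$. Then $W=0$, while constant multipliers give the bound $\beta$.

### B. Slope of the Upper Bound

**Lemma 1.** *The following hold:*

1. *$U(s\beta)\le sU(\beta)$ for $0<s\le1$.*
2. *If $U(\beta_0)$ and $U(\beta_1)$ are finite and $0<\theta<1$, then $U(\beta_0^{1-\theta}\beta_1^\theta)\le U(\beta_0)^{1-\theta}U(\beta_1)^\theta$.*

*Proof.* Inequality (7) with $d=0$ gives $\|Hw\|_2^2\le\|w\|_\lambda^2$. Add $1-s^2$ times this to $s^2$ times (7). The result is (7) for $(s\beta,s\gamma)$, which proves Statement 1.

Next, for $\gamma>0$, (7) says that
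$$\begin{bmatrix}I&0\\0&\beta\lambda^{1/2}\end{bmatrix}\begin{bmatrix}0&H\\ \bar v&G\end{bmatrix}\begin{bmatrix}\gamma^{-1}&0\\0&\lambda^{-1/2}\end{bmatrix}$$
is a contraction. Given two feasible triples $(\beta_j,\gamma_j,\lambda_j)$, $j=0,1$, replace each of the three parameters $x$ by $x_0^{1-\zeta}x_1^\zeta$. The resulting operator is bounded and analytic on the strip $0\le\operatorname{Re}\zeta\le1$. It is a contraction on both edges. By the three-lines theorem it is a contraction at $\zeta=\theta$. Finally, $\lambda_0^{1-\theta}\lambda_1^\theta\in\Lambda_+$. ∎

**Definition 2.** If $0<U(\beta)<\infty$, the slope of the bound is
$$\kappa(\beta):=\sup_{0<s<1}\frac{\log\big(U(\beta)/U(s\beta)\big)}{\log(1/s)}.\tag{8}$$

By Lemma 1, this is the left derivative of $\log U$ with respect to $\log\beta$, and
$$1\le\kappa(\beta)\le\log_L\frac{U(L\beta)}{U(\beta)}\qquad\forall L>1.\tag{9}$$
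The slope can be read as an effective number of passes through the uncertainty. For the cascade in Section V-C it is exactly the number of layers.

### C. Converse Theorem

The main result is stated next. Its proof rests on an inequality that is established in Section IV.

**Theorem 1.** *Consider the uncertain system of Section II. Assume $0<U(\beta)<\infty$ and $\kappa:=\kappa(\beta)<\infty$. Then, with $K:=10^{12}$,*
$$W(\beta)\le U(\beta)\le K^\kappa\,W(\beta),\tag{10}$$
$$U\big(\beta/(10\kappa)^{20}\big)\le W(\beta).\tag{11}$$

*Proof.* Theorem 2 states that, at every level where $U$ is finite,
$$U(10^{-6}\beta)^2\le W(\beta)\,U(\beta).\tag{12}$$
By (8), $U(10^{-6}\beta)\ge10^{-6\kappa}U(\beta)$. This yields (10).

To prove (11), set $U_j:=U(10^{-6j}\beta)>0$ and $k:=2+\lceil\log_2\kappa\rceil$. Define $a_j:=\log_{10}(U_j/U_k)$, and suppose $W(\beta)<U_k$. The function $W$ is nondecreasing, so (12) at level $10^{-6j}\beta$ gives $2a_{j+1}<a_j$. Lemma 1 gives $a_{k-1}\ge6$. Therefore
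$$a_0-a_1>a_1\ge6\cdot2^{k-2}\ge6\kappa,$$
which contradicts (8). Hence $W(\beta)\ge U_k$. This implies (11) because $10^{6k}\le10^{18}\kappa^{20}$ and $U$ is nondecreasing. ∎

### D. Worst-Case Induced Gains

Theorem 1 also applies to induced gains, as studied in [4]. Let $v=G_dd+Gw$ and $e=H_dd+Hw$, where $d$ is a disturbance and all operators are bounded. Let $W_g(\beta)$ be the supremum of $\|e\|_2$ over all solutions with $\Delta\in\mathbf\Delta_\beta$ and $\|d\|_2\le1$. Let $U_g(\beta)$ be the infimum of the $\gamma>0$ for which some $\lambda\in\Lambda_+$ satisfies
$$\|e\|_2^2+\beta^2\|v\|_\lambda^2\le\gamma^2\|d\|_2^2+\|w\|_\lambda^2\qquad\forall(d,w).\tag{13}$$
Define $\kappa_g$ from $U_g$ as in (8).

**Corollary 1.** *If $0<U_g(\beta)<\infty$ and $\kappa_g<\infty$, then*
$$W_g(\beta)\le U_g(\beta)\le K^{1+\kappa_g}W_g(\beta).$$
*If $T=\infty$ and the system is stable and time-invariant, then constant multipliers suffice in (13).*

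*Proof.* Extend the horizon to $[-1,T]$. On $[-1,0)$, set $v=0$ and $e=0$, and let $w$ have no effect. Add a dynamic block with input $1_{[-1,0)}$, and let $d$ be its output restricted to $[0,T]$. This block generates exactly the disturbances with $\|d\|_2\le\beta$. By (3) and homogeneity, the new system has $W(\beta)=\beta W_g(\beta)$.

Let $\lambda_0$ be the multiplier of the new block and set $\gamma^2:=\int_{-1}^0\lambda_0$. The cost in (5) is $\beta^2\gamma^2$ plus a quadratic form. Its supremum is finite only if the form is nonpositive, and it then equals $\beta^2\gamma^2$. In that case (13) holds, since $\lambda_0\le\gamma^2$ on $[0,T]$. Conversely, given (13), take $\lambda_0\equiv\gamma^2$ and extend each other multiplier to $[-1,0)$ by its supremum. The form is then nonpositive. Hence $U(\beta)=\beta U_g(\beta)$ at every level and $\kappa=1+\kappa_g$, so Theorem 1 applies.

In the time-invariant case, applying (13) to delayed signals shows that $\lambda(\cdot+s)$ is feasible for all $s\ge0$. So are the averages $\frac1n\int_0^n\lambda(\cdot+s)\,ds$ and their weak\* cluster points. Such a cluster point lies in $\Lambda_+$ and is shift invariant, hence constant in time. ∎

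For memoryless blocks, the last case is the standard constant-scaling test for robust $\mathcal L_2$ performance under time-varying sector nonlinearities.

## IV. Construction of the Perturbation

This section proves (12). A seminorm $N$ measures how much output a signal can eventually cause. The ratio of $N$ to a fixed weighted norm will increase by a large factor with each pass around the loop. This lets successive passes use disjoint parts of $\Omega$, so that one uncertainty can carry out all of them.

Fix $\gamma>U(\beta)$ and $\bar\lambda\in\Lambda_+$ with $J(\bar\lambda,\beta)\le\gamma^2$. Replace $(\bar v,G)$ by $(\beta\bar v/\gamma,\beta G)$. The values of $U$ and $W$ at level $s$ become $U(s\beta)/\gamma$ and $W(s\beta)/\gamma$. We use this normalized system in Lemmas 2–4 and write $\|\cdot\|:=\|\cdot\|_{\bar\lambda}$. Inequality (7) gives
$$\|\bar v\|\le1,\qquad\|Hw\|_2^2+\|Gw\|^2\le\|w\|^2\quad\forall w.\tag{14}$$
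Throughout, $r:=2\cdot10^{-6}$.

### A. A Seminorm from Chains of Multipliers

Call a pair $(\mu,\lambda)\in\Lambda\times\Lambda$ *linked* if
$$r^2\big(\|Hw\|_2^2+\|Gw\|_\lambda^2\big)\le\|w\|_\mu^2\qquad\forall w.\tag{15}$$
A *chain* is an infinite sequence $\lambda_0,\lambda_1,\dots$ in $\Lambda$ such that $\lambda_j\le\bar\lambda$ and $(\lambda_j,\lambda_{j+1})$ is linked for all $j$. Let $\mathcal M$ be the set of first elements of chains.

The set $\mathcal M$ is convex, and it contains $\bar\lambda$ by (14). It is weak\* compact in $\mathcal L_\infty(\Omega)$, because the chains form a closed subset of a product of weak\* compact sets. For signals $y$ and inputs $w$ define
$$N(y):=\min_{\lambda\in\mathcal M}\|y\|_\lambda,\qquad\Psi(w):=r\big(\|Hw\|_2^2+N(Gw)^2\big)^{1/2}.$$
Then $N(y)\le\|y\|$. Moreover, $y\sqsubseteq u$ implies $N(y)\le N(u)$ by (4).

We also need harmonic means. For $0<\theta<1$, let
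$$h_\theta(\lambda,\lambda'):=\big(\theta/\lambda+(1-\theta)/\lambda'\big)^{-1},$$
with the value $0$ where either argument vanishes. This is monotone in both arguments, so it maps $\Lambda\times\Lambda$ into $\Lambda$. Pointwise minimization gives
$$\|y\|^2_{h_\theta(\lambda,\lambda')}=\min_{y=y'+y''}\Big[\tfrac1\theta\|y'\|_\lambda^2+\tfrac1{1-\theta}\|y''\|_{\lambda'}^2\Big].\tag{16}$$

**Lemma 2.** *The following hold:*

1. *If $(\mu,\lambda)$ and $(\mu',\lambda')$ are linked, then so is $(h_\theta(\mu,\mu'),h_\theta(\lambda,\lambda'))$.*
2. *$N$ and $\Psi$ are seminorms, and $\Psi(w)\le N(w)$ for all inputs $w$.*
3. *$U(r/2)\le N(\bar v)$.*

*Proof.* For Statement 1, choose the split $w=w'+w''$ that attains (16) for $(\mu,\mu')$. Apply (15) to each part. Then recombine the $G$ terms by (16) and the $H$ terms by the Cauchy–Schwarz inequality.

It follows that $\mathcal M$ is closed under harmonic means. Thus (16) gives
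$$N(y'+y'')^2\le\tfrac1\theta N(y')^2+\tfrac1{1-\theta}N(y'')^2.$$
The infimum over $\theta$ is the triangle inequality. Hence $N$ is a seminorm, and so is $\Psi$. Applying (15) to the first link of a chain that attains $N(w)$ gives $\Psi(w)\le N(w)$.

For Statement 3, take a chain with $\|\bar v\|_{\lambda_0}=N(\bar v)$. Let $\epsilon>0$ and $\mu_j:=\lambda_j+\epsilon\bar\lambda$. The pairs $(\mu_j,\mu_{j+1})$ are still linked. Define
$$\mu:=\Big(\sum_{j\ge0}2^{-j-1}/\mu_j\Big)^{-1}\in\Lambda_+,$$
so that $\mu\le2\mu_0$. Any input is the sum of the inputs $w^j:=2^{-j-1}(\mu/\mu_j)w$, and $\sum_j2^{j+1}\|w^j\|^2_{\mu_j}=\|w\|_\mu^2$. The Cauchy–Schwarz inequality gives
$$\|Hw\|_2^2\le\sum_j2^{j+1}\|Hw^j\|_2^2,\qquad\|Gw\|_\mu^2\le\sum_j2^{j+2}\|Gw^j\|^2_{\mu_{j+1}}.$$
The links then imply $\|Hw\|_2^2+\frac12\|Gw\|_\mu^2\le r^{-2}\|w\|_\mu^2$. In addition, $\frac14\|\bar v+Gw\|_\mu^2\le\frac12\|\bar v\|_\mu^2+\frac12\|Gw\|_\mu^2$. Therefore
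$$J(\mu/r^2,\,r/2)\le\tfrac12\|\bar v\|_\mu^2\le N(\bar v)^2+\epsilon.$$
Let $\epsilon\to0$ to conclude. ∎

### B. One Pass Through the Uncertainty

The next lemma shows that an admissible input can realize a fixed fraction of $N$. The proof uses Fan's minimax theorem [17]. It states that $\min_x\sup_yF=\sup_y\min_xF$ under two conditions. First, $x$ ranges over a compact convex set on which each $F(\cdot,y)$ is continuous and convex. Second, the set of functions $F(\cdot,y)$ is convex.

**Lemma 3.** *For every signal $u$ there is an input $w\sqsubseteq u$ with $\Psi(w)\ge N(u)/3$.*

*Proof.* Assume $N(u)>0$, since otherwise $w=0$ works.

*Step 1: duality.* Suppose $\lambda\in\mathcal M$ and $(\mu,\lambda)$ is linked. The pair $(r^2\bar\lambda,\lambda)$ is also linked by (14). By Lemma 2, so is $(\mu',\lambda)$, where
$$\mu':=h_{1-r^2}(\mu,r^2\bar\lambda)\le\min\{\bar\lambda,\ \mu/(1-r^2)\}.$$
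Thus $\mu'\in\mathcal M$, and hence $\|u\|_\mu^2\ge(1-r^2)N(u)^2$.

Fix a constant $\ell\ge\sup\bar\lambda$, to be chosen below. Let $(\lambda,\mu)$ range over the compact convex set $\mathcal M\times\{\mu\in\Lambda:\mu\le\ell\}$. For a finite family of inputs $w^1,\dots,w^n$ define
$$F:=\|u\|_\mu^2+\sum_k\Big[r^2\big(\|Hw^k\|_2^2+\|Gw^k\|_\lambda^2\big)-\|w^k\|_\mu^2\Big].$$
This is affine and weak\* continuous in $(\lambda,\mu)$. Convex combinations of such functions are obtained by scaling and concatenating families. The supremum over families is $\|u\|_\mu^2$ if $(\mu,\lambda)$ is linked, and it is infinite otherwise. By the minimax theorem, there is one family for which
$$F\ge(1-2r^2)N(u)^2\qquad\text{for all }(\lambda,\mu).\tag{17}$$
Set $p:=(\sum_k|w^k|^2)^{1/2}$ and $p_G:=(\sum_k|Gw^k|^2)^{1/2}$. Taking $\mu=0$ in (17) gives
$$r^2\Big(\sum_k\|Hw^k\|_2^2+N(p_G)^2\Big)\ge(1-2r^2)N(u)^2.\tag{18}$$

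*Step 2: exact domination.* By (14) and (17), $\|p\|_\mu^2-\|u\|_\mu^2\le r^2\|p\|^2$ for each allowed $\mu$. The choice $\mu=\bar\lambda$ shows that $r^2\|p\|^2\le\|u\|^2$. Now take $\mu=\ell1_I$, where $I$ is an initial interval of a dynamic block or any subset of a memoryless block. This gives
$$\int_I\big(p^2-|u|^2\big)\le\eta:=\|u\|^2/\ell.$$
Define a signal $q$ as follows. On a memoryless block, let $q:=\min\{p,|u|\}$. On a dynamic block, let $q:=0$ until $\int_0^tp^2$ reaches $\eta$, and $q:=p$ afterward. Then $0\le q\le p$, $q\sqsubseteq u$, and $\|p-q\|_2^2\le m\eta$. For sufficiently large $\ell$ we therefore have
$$N(p-q)\le0.01\,N(u),\qquad N(p)\le1.01\,N(u).\tag{19}$$

*Step 3: rounding.* A centered Gaussian vector $x$ with $\mathbb E|x|^2=\sigma^2$ satisfies $\mathbb E|x|\ge\sqrt{2/\pi}\,\sigma$ and $\mathbb E|x|^4\le3\sigma^4$. Both follow from Jensen's inequality, since $|x|^2/\sigma^2$ is a convex combination of squared standard normals.

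Let $g:=\sum_k\xi_kw^k$ with independent standard normals $\xi_k$. Then $\mathbb E|Gg|\ge\sqrt{2/\pi}\,p_G$ pointwise, and the corresponding bound holds for $\|Hg\|_2$. Jensen's inequality, monotonicity of $N$, and (18) give
$$\mathbb E\Psi(g)\ge r\Big[(\mathbb E\|Hg\|_2)^2+N(\mathbb E|Gg|)^2\Big]^{1/2}\ge0.79\,N(u).$$
Obtain $w$ by shrinking $g$ radially, at each point of $\Omega$, to the magnitude $\min\{|g|,q\}$. Then $w\sqsubseteq u$ and
$$|g-w|\le(|g|-p)_++(p-q).$$
The inequality $(x-p)_+\le x^2/(4p)$ gives $\mathbb E(|g|-p)_+^2\le3p^2/16$. Integrate this against a multiplier that attains $N(p)$ and use (19):
$$\mathbb EN(g-w)\le\tfrac{\sqrt3}4N(p)+N(p-q)\le0.45\,N(u).$$
Since $\Psi\le N$, it follows that $\mathbb E\Psi(w)\ge0.34\,N(u)$. Some realization of $w$ therefore satisfies the claim. ∎

### C. Localization

For a signal with $N(y)>0$ and a set $X\subset\Omega$, define
$$\rho(y):=\frac{N(y)}{\|y\|}\le1,\qquad\Phi(y):=N(y)\rho(y),\qquad\nu(X):=\sup_{\|y\|\le1}N(1_Xy).$$
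The set function $\nu$ is monotone and subadditive. Below, $X$ is the part of $\Omega$ occupied by earlier passes. The next lemma places a new pass outside $X$ while controlling $\nu$.

**Lemma 4.** *Assume $N(u)>0$ and $\nu(X)\le\rho(u)/72$. Then there exist a set $Z$ disjoint from $X$, an input $\hat w\sqsubseteq1_Zu$ supported on $Z$, and numbers $a>0$ and $\tau\in(0,1]$ such that*
$$\begin{gathered}\Psi(\hat w)\ge a/8,\qquad\|\hat w\|\le a/\tau,\qquad\nu(X\cup Z)\le49\tau,\\ \tau\ge\rho(u)/3,\qquad a\tau\ge\Phi(u)/9.\end{gathered}\tag{20}$$

*Proof.* Given a signal $p$ with $N(p)>0$ and $L>0$, choose $\mu\in\mathcal M$ that attains $N(p)$. Define the level set
$$Z(p,L):=\{\mu\le L^2\rho(p)^2\bar\lambda\}.$$
This set has two properties:
$$\nu(Z(p,L))\le L\rho(p),\qquad\|1_{Z(p,L)^c}\,y\|\le\|p\|/L\quad\forall y\sqsubseteq p.\tag{21}$$
The first follows from $N\le\|\cdot\|_\mu$. For the second, the left side is at most $\|y\|_\mu/(L\rho(p))$, and $\|y\|_\mu\le N(p)$ by (4).

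*Step 1: the set that is read.* Start with $u_1:=u$ and let $Z_1:=Z(u_1,4)$. If $N(1_{Z_1^c}u_1)\ge N(u_1)/2$, replace $u_1$ by $1_{Z_1^c}u_1$, recompute $Z_1$, and repeat. By (21), a replacement at least doubles $\rho(u_1)$ and does not decrease $\Phi(u_1)$. The process stops because $\rho\le1$.

At termination, let $p:=1_{Z_1\setminus X}u_1$. Since $\nu(X)\le\rho(u_1)/72$,
$$N(p)\ge\tfrac12N(u_1)-\nu(X)\|u_1\|\ge\tfrac13N(u_1).$$
Consequently,
$$\rho(p)\ge\rho(u_1)/3\ge\rho(u)/3,\qquad\Phi(p)\ge\Phi(u)/9,\qquad p\sqsubseteq1_{Z_1\setminus X}u.\tag{22}$$

*Step 2: the set that is written.* Use Lemma 3 to choose $w\sqsubseteq p$ with $\Psi(w)\ge N(p)/3$, and let $Z_2:=Z(p,36)$. If $N(1_{Z_2^c}w)\ge N(p)/6$, replace $p$ by $1_{Z_2^c}w$ and repeat this step. By (21), a replacement multiplies $\rho(p)$ by at least $6$ and does not decrease $\Phi(p)$. Thus (22) is preserved and the process stops.

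At termination, set
$$a:=N(p),\quad\tau:=\rho(p),\quad Z:=(Z_1\cup Z_2)\setminus X,\quad\hat w:=1_{Z_2\setminus X}w.$$
Then $\hat w\sqsubseteq p\sqsubseteq1_Zu$ and $\|\hat w\|\le\|w\|\le\|p\|=a/\tau$. The last two inequalities in (20) follow from (22), as does $\nu(X)\le\tau/24$. Using $\Psi\le N$ gives
$$\Psi(\hat w)\ge\Psi(w)-N(1_{Z_2^c}w)-\nu(X)\|w\|\ge\frac a3-\frac a6-\frac a{24}=\frac a8.$$
Finally, $\nu(X\cup Z)\le\tau/24+4\rho(u_1)+36\tau\le49\tau$. ∎

### D. Closing the Loop

The passes can now be added one at a time. The theorem is stated for the original, unnormalized system.

**Theorem 2.** *Consider the uncertain system of Section II. If $U(\beta)<\infty$, then $U(10^{-6}\beta)^2\le W(\beta)\,U(\beta)$.*

*Proof.* It suffices to prove $W(1)\ge N(\bar v)^2$ for the normalized system. By Lemma 2, this gives $\gamma W(\beta)\ge U(10^{-6}\beta)^2$ for the original system, and we let $\gamma\downarrow U(\beta)$. We may assume $N(\bar v)>0$. Since $\|\bar v\|\le1$, it is enough to show $W(1)\ge\Phi(\bar v)$.

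Set $z:=1/800$. Every linear $\Delta\in\mathbf\Delta_1$ is a contraction for $\|\cdot\|$ by (4). By (14), the loop closed with $z\Delta$ has the unique solution $v_\Delta:=(I-zG\Delta)^{-1}\bar v$.

Call $(\Delta,X,u)$ a *configuration* if $\Delta\in\mathbf\Delta_1$ is linear, $N(u)>0$, and
$$\Delta=1_X\Delta1_X,\qquad|u|\le|v_\Delta|,\qquad\nu(X)\le\rho(u)/72,\qquad\Phi(u)\ge\Phi(\bar v).\tag{23}$$
The triple $(0,\emptyset,\bar v)$ is a configuration. We show that each configuration either proves $W(1)\ge\Phi(\bar v)$ or yields another with $\rho$ at least $2000$ times larger. Since $\rho\le1$, the first alternative must eventually occur.

Given a configuration, set $v:=v_\Delta$ and apply Lemma 4 to $(u,X)$. Then $\hat w\sqsubseteq1_Zv$. Lemma 5 provides a linear $\Theta_0\in\mathbf\Delta_1$ that maps $1_Zv$ to $\hat w$. The operator $\Theta:=1_Z\Theta_01_Z$ satisfies $\Theta v=\hat w$.

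The operators $\Delta$ and $\Theta$ read from disjoint sets and write to disjoint sets. Hence $\Delta':=\Delta+\Theta$ belongs to $\mathbf\Delta_1$. Let $X':=X\cup Z$ and $v':=v_{\Delta'}$. The change in the closed-loop input is $f:=z\Delta'v'-z\Delta v$. It satisfies $Gf=v'-v$, and so
$$f=z\hat w+z\Delta'Gf.\tag{24}$$
It follows that $\|f\|\le\frac z{1-z}\|\hat w\|\le a/(799\tau)$. The feedback term $\Delta'Gf$ is supported on $X'$ and has norm at most $\|f\|$. Thus
$$\Psi(\Delta'Gf)\le\nu(X')\|f\|\le\frac{49a}{799}\le\frac a{16}.$$
Equations (20) and (24) now give $\Psi(f)\ge za/16$. Since $z/r=625$,
$$\|Hf\|_2+N(Gf)\ge39a.$$
There are two cases.

- *Case 1: $\|Hf\|_2\ge18a$.* The input $f$ is the difference of two inputs that are admissible in (3) at level $1$. Hence $W(1)\ge9a\ge9a\tau\ge\Phi(u)\ge\Phi(\bar v)$.

- *Case 2: $N(v'-v)\ge21a$.* Split $\frac12(v'-v)$ into its restrictions to $\{|v'|\ge|v|\}$ and to the complement. The first part is bounded pointwise by $|v'|$ and the second by $|v|$. One of them, denoted $u'$, has $N(u')\ge5a$. Also $\|u'\|\le\|f\|/2\le a/(1598\tau)$. Therefore $\rho(u')\ge7000\tau$, and (20) gives
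$$\nu(X')\le\rho(u')/72,\qquad\Phi(u')\ge\Phi(u),\qquad\rho(u')\ge2000\rho(u).$$
Thus $(\Delta',X',u')$ or $(\Delta,X',u')$ is the required configuration. ∎

The perturbation produced by this proof is linear and causal, and its loop has a unique solution. If $\gamma\le2U(\beta)$, then $\rho(\bar v)\ge\frac1210^{-6\kappa}$. The construction then ends after at most $2\kappa+1$ passes.

## V. Examples

This section shows that the dependence on $\kappa$ in Theorem 1 has the correct form.

### A. Triangular Systems

Both examples start from a finite-dimensional problem:
$$\max_{\omega\in\mathbb R^m}|C\omega|\quad\text{subject to}\quad|\omega_j|\le\beta|y_j|,\quad y=b+\Gamma\omega,\tag{25}$$
where $\Gamma$ is strictly lower triangular. To realize (25) in the form (2), take $T=m+1$, $I_j:=[j-1,j)$, and
$$\dot x_j=1_{I_j}w_j,\qquad v_j=1_{I_j}(b+\Gamma x)_j,\qquad\delta_e=1_{[m,m+1]}Cx,\qquad x(0)=0.$$
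The $m$ blocks are scalar and can be of either type.

Set $\omega_j:=\int_{I_j}w_j$. Then $v_j=y_j1_{I_j}$ and $\omega_j^2\le\|w_j\|_2^2$, with equality for $w_j=\omega_j1_{I_j}$. Hence $W(\beta)$ is the value of (25). Similarly,
$$U(\beta)^2=\inf_{c_j>0}\ \sup_\omega\Big[|C\omega|^2+\sum_jc_j\big(\beta^2y_j^2-\omega_j^2\big)\Big].\tag{26}$$
Here "$\le$" follows by using constant multipliers. For "$\ge$", restrict (5) to $w_j=\omega_j1_{I_j}$ and take $c_j:=\int_{I_j}\lambda(j,t)\,dt$. The bound is finite because $D_{vw}=0$.

### B. An Uncertain Random Walk

**Theorem 3.** *There is a sequence of systems (2), with scalar blocks of either type, for which $\kappa=\kappa(1)\to\infty$ and*
$$U(1)=2^{(1+o(1))\kappa}\,W(1),\qquad U\Big(2\sqrt{(\log\kappa)/\kappa}\Big)>W(1).$$
*Hence (10) fails for every $K<2$. Moreover, the factor $(10\kappa)^{20}$ in (11) cannot be replaced by one that is $o\big(\sqrt{\kappa/\log\kappa}\big)$.*

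*Proof.* The first block has input $1$ and output $\omega_*$. Let $p^0$ be the sequence on $\mathbb Z$ that equals $\omega_*$ at the origin and is zero elsewhere. For $k=0,\dots,n-1$, set
$$p^{k+1}_j=\tfrac12\big(p^k_{j-1}+\omega^k_{j-1}\big)+\tfrac12\big(p^k_{j+1}-\omega^k_{j+1}\big),\qquad|\omega^k_j|\le\beta|p^k_j|.$$
There is one block for each $(k,j)$ with $|j|\le k$, and $\omega^k_j:=0$ otherwise. The output is $p^n$. This problem has the form (25).

At $\beta=1$ we have $|p^k_j+\omega^k_j|+|p^k_j-\omega^k_j|=2|p^k_j|$. Thus $\sum_j|p^k_j|$ cannot increase, and $|p^n|\le1$. Equality holds for $\omega_*=1$ and $\omega^k=p^k$, so $W(1)=1$.

The Fourier series satisfy $\hat p^{k+1}=\cos\theta\,\hat p^k+\mathrm i\sin\theta\,\hat\omega^k$. Hence $|p^{k+1}|^2\le|p^k|^2+|\omega^k|^2$. In (26), use the weight $(1+\beta^2)^n$ on the first block and $(1+\beta^2)^{n-1-k}$ at step $k$. The sum telescopes and gives $U(\beta)^2\le\beta^2(1+\beta^2)^n$.

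For a lower bound, apply (7) with $d=1$ to the complex input given by $\omega_*=\beta$ and $\omega^k=-\mathrm i\beta p^k$, held constant on the intervals $I_j$. The multiplier terms cancel, and $\hat p^n=\beta(\cos\theta+\beta\sin\theta)^n$. Therefore
$$U(\beta)^2\ge\beta^2(1+\beta^2)^n\binom{2n}{n}4^{-n}\ge\frac{\beta^2(1+\beta^2)^n}{2\sqrt n}.\tag{27}$$
Thus $\frac1n\log U(\beta)\to\frac12\log(1+\beta^2)$. These functions are convex in $\log\beta$ and the limit is differentiable, so their slopes converge. This gives $\kappa(1)/n\to1/2$, which proves the first claim. At $\beta=2\sqrt{(\log\kappa)/\kappa}$, the right side of (27) tends to infinity. This proves the second claim for all large $n$. ∎

### C. A Computationally Hard Cascade

The second example applies to any method of analysis. For $M\succeq0$, define
$$\operatorname{opt}(M):=\max_{x\in\{\pm1\}^n}x^\top Mx.$$
Briët, Regev, and Saket [18] proved that it is NP-hard to approximate $\operatorname{opt}(M)$ within any constant factor smaller than $\pi/2$.

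**Theorem 4.** *Fix a positive even integer $\kappa_0$. Consider the systems (2) with rational, piecewise constant data, scalar blocks of either type, and $\kappa(1)=\kappa_0$. Unless P = NP, no polynomial-time algorithm returns, for all such systems, a number $\hat W$ with*
$$W(1)\le\hat W\le(5/4)^{\kappa_0}W(1).$$

*Proof.* Let $M\succeq0$ be nonzero. Define a stage with scalar input $s$ and two layers of $n$ blocks. Each block in the first layer has input $s$, and the outputs form a vector $\omega$. The second layer has inputs $M\omega$. The sum of its outputs is the output of the stage.

The largest possible magnitude of this output is $\beta^2|s|\max_{x,x'\in\{\pm1\}^n}x'^\top Mx$. This equals $\beta^2|s|\operatorname{opt}(M)$ by the Cauchy–Schwarz inequality. Connect $k=\kappa_0/2$ stages in series, starting from $s=1$. The result has the form (25), and $W(1)=\operatorname{opt}(M)^k$.

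In (26), scale the variables of layer $l$ by $\beta^l$ and their weights by $\beta^{4k-2l}$. This shows that $U(\beta)=\beta^{2k}U(1)$, so $\kappa(1)=\kappa_0$. Finally, $\hat W^{1/k}$ would approximate $\operatorname{opt}(M)$ within the factor $25/16<\pi/2$. ∎

## VI. Conclusions

This paper gave a converse to trajectory-based IQC analysis for linearized systems with independent, norm-bounded, time-varying uncertainty blocks. With time-varying multipliers, the conservatism is controlled by the logarithmic slope of the bound itself. The loss is at most exponential in this slope for the deviation, and at most polynomial for the uncertainty level. Both forms of growth occur, and the exponential loss is unavoidable for polynomial-time methods unless P = NP. The best base $K$ lies between $2$ and $10^{12}$, and narrowing this range remains open. The results do not account for linearization error, or for the further restriction that uncertainties be repeated or time-invariant.

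## Appendix: Lemmas on Uncertainties and Multipliers

The first lemma is a known interpolation fact [19], [20]. A short proof is included for completeness.

**Lemma 5.** *If $w\sqsubseteq v$, then $w=\Theta v$ for some linear $\Theta\in\mathbf\Delta_1$.*

*Proof.* Treat each block separately and drop its index. For a memoryless block, multiply by $w(t)v(t)^\top/|v(t)|^2$, taken to be zero where $v(t)=0$.

For a dynamic block, set $a(t):=\int_0^t|v|^2$ and $b(t):=\int_0^t|w|^2\le a(t)$. For scalar $f\in\mathcal L_2[0,a(T)]$ define
$$(E_vf)(t):=f(a(t))\,v(t),\qquad(E_wf)(t):=f(b(t))\,w(t).$$
By a change of variables, $E_v$ is an isometry and $E_w$ is a contraction. They map the constant function $1$ to $v$ and $w$. Thus $\Theta:=E_wE_v^*$ is a contraction with $\Theta v=w$.

Let $P_t$ denote truncation to $[0,t]$. Then $P_tE_v=E_vP_{a(t)}$ and $P_tE_w=E_wP_{b(t)}$. Since $b(t)\le a(t)$,
$$P_t\Theta=E_wP_{b(t)}P_{a(t)}E_v^*=P_t\Theta P_t.$$
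Hence $\Theta$ is causal. ∎

**Lemma 6.** *Consider (2) with $T<\infty$, and assume $U(\beta')<\infty$ for some $\beta'>\beta$. For each $\gamma>U(\beta)$ there is a piecewise constant $\lambda\in\Lambda_+$ for which the right side of (7) minus the left side is uniformly positive definite in $(d,w)$.*

*Proof.* Denote this quadratic form by $q_\lambda$. By Lemma 1, there is $\beta_1>\beta$ with $U(\beta_1)<\gamma$. Choose $\mu\in\Lambda_+$ with $J(\mu,\beta_1)<\gamma^2$, and set $\lambda:=(\beta_1/\beta)^2\mu$. Then $q_\lambda\ge\epsilon(d^2+\|w\|_2^2)$ for some $\epsilon\in(0,1)$.

The operator that represents $q_\lambda$ is $\mathcal P+\mathcal C$. Here $\mathcal C$ is compact, and $\mathcal P=\operatorname{diag}(1,-R)$ is the multiplication operator with
$$R(t):=D_{ew}^\top D_{ew}+\beta^2D_{vw}^\top\lambda D_{vw}-\lambda.$$
Testing on weakly null sequences gives $-R(t)\succeq\epsilon I$.

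Take time grids that contain the jumps of the data and whose mesh tends to zero. Let $\lambda^k$ be the cellwise averages of $\lambda$, and define $\mathcal P_k$ and $\mathcal C_k$ accordingly. The $\lambda^k$ belong to $\Lambda_+$, are uniformly bounded, and converge to $\lambda$ in measure. The matrix $R$ is affine in $\lambda$, with coefficients that are uniformly continuous between jumps. Hence $\mathcal P_k\succeq\frac\epsilon2I$ for large $k$, and $\mathcal P_k^{-1/2}\to\mathcal P^{-1/2}$ strongly.

Each occurrence of $\lambda$ in $\mathcal C$ is adjacent to a compact factor, so $\mathcal C_k\to\mathcal C$ in norm. Therefore
$$I+\mathcal P_k^{-1/2}\mathcal C_k\mathcal P_k^{-1/2}\to I+\mathcal P^{-1/2}\mathcal C\mathcal P^{-1/2}$$
in norm. The limit is uniformly positive definite, so $q_{\lambda^k}$ is as well for large $k$. ∎
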